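\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eB}{\varepsilon_{\rm gen}^{\rm Bayes}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmax}{argmax}

\title{Many classes close the hard phase of\\ the multi-class teacher-student perceptron}
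\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perceptron with discrete teacher weights can be learned perfectly from finitely many examples per input dimension. With binary weights and two or three classes, approximate message passing (AMP) needs almost $20\%$ more examples than the Bayes-optimal student, and the interval in between is conjectured to be computationally hard. We determine what happens when the number $k$ of classes is large, allowing $k$ to grow faster than any power of the dimension $d$. For every finite weight alphabet with smallest spacing $\Delta$, we prove an all-or-nothing transition at $(4/\Delta^2)\,kd\log\log k/\log k$ examples. Below it, every student misclassifies almost all new inputs. Above it, a polynomial-time algorithm recovers the teacher's classifier exactly. There is thus no statistical-to-computational gap at leading order. For binary weights we locate both the information-theoretic and the AMP threshold to within $o(kd/\log k)$ examples. They are distinct for all large $k$, and we find the rate at which their ratio tends to one.
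\end{abstract}

\tableofcontents

\section{Introduction}

The perceptron with $\pm1$ teacher weights \cite{gardner} is among the oldest models in which learning appears to become possible before it becomes tractable. With two classes and $n=\alpha d$ Gaussian examples in dimension $d\to\infty$, the optimal error jumps to zero at $\alpha_{\rm IT}\approx1.249$, whereas AMP generalises perfectly only beyond $\alpha_{\rm AMP}\approx1.493$ \cite{gyorgyi,sompolinsky,barbier19}. Cornacchia, Mignacco, Veiga, Gerbelot, Loureiro and Zdeborov\'a \cite{source} analysed the model with $k$ classes. For $k=3$ they found numerically $\alpha_{\rm IT}\approx2.45$ and $\alpha_{\rm AMP}\approx2.89$. They explained the rough doubling by the $k-1$ vectors that have to be learned, and noted that both thresholds, and their difference, fall slightly short of doubling.

These values suggest thresholds roughly linear in $k$ and a hard phase of constant relative width. Classification tasks often have thousands of classes, sometimes more classes than features, so one would like to know whether this picture persists. We prove that neither feature does. Our {\bf main contributions} are the following.

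\begin{description}
\item[C1] For any finite weight alphabet we prove a sharp transition, from error $1-o(1)$ to exact recovery, at $\alpha=(4/\Delta^2)\,k\log\log k/\log k$. The threshold is sublinear in $k$, and it depends on the spacing $\Delta$ of the alphabet and not on its entropy. We only require $k\to\infty$ and $\log k=d^{o(1)}$.
\item[C2] We give a polynomial-time algorithm that attains this threshold.
\item[C3] For Rademacher weights we compute $\alpha_{\rm IT}$ and $\alpha_{\rm AMP}$ up to an additive $o(k/\log k)$. This proves that AMP is suboptimal for every large $k$, on an interval whose relative width vanishes. Our algorithm attains the AMP threshold, to the same precision, also when $k$ grows with $d$.
\end{description}

The main difficulty is that the teacher has unbounded rank. The replica formula used in \cite{source} was proved in \cite{aubin,barbier21} for fixed $k$, through concentration of a $k\times k$ overlap matrix. We do not use it. Instead we compare the examples of a single class with a Gaussian observation of its weight vector, by an entropy inequality in one direction and by optimal transport in the other.

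\paragraph{Related work ---}
Multi-class perceptrons were studied with statistical physics methods already in \cite{watkin}. Recent teacher-student analyses treat online softmax learning \cite{kuhn} and token prediction \cite{bocchi}, with continuous weights and a number of classes that stays fixed in the high-dimensional limit. For arbitrary teachers and noisy labels, \cite{diakonikolas} gives efficient learners that use $d\cdot{\rm poly}(k/\epsilon)$ Gaussian examples. All-or-nothing transitions are known for noiseless channels with sparse signals and a fixed label set \cite{nileswee}. They occur at the counting bound, which is not tight here. We know of no earlier determination of $\alpha_{\rm IT}$ or $\alpha_{\rm AMP}$ for large $k$.

Several ingredients have precedents. That the index of a Gaussian maximum is an efficient low-rate description is the basis of \cite{no}. Rounding class means is the clipped Hebb rule \cite{clipped}. Trading examples for Gaussian side information is the idea of the interpolation method \cite{barbier19}, and our incremental version is close in spirit to \cite{reeves}. Our coupling is a form of the stability of Caffarelli's theorem \cite{dephilippis}. The algorithm combines AMP \cite{donoho}, iterative thresholding \cite{blumensath} and the multi-class perceptron update \cite{crammer}.

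\paragraph{The data model ---}
The teacher $W^*=(w_1,\dots,w_k)\in\R^{d\times k}$ has i.i.d.\ entries with law $P_0$. The training set $\cD$ consists of $n=\alpha d$ independent examples
\begin{equation}
x\sim\cN(0,I_d),\qquad y=\argmax_{l\in[k]}\;w_l\cdot x ,
\end{equation}
with ties given to the smallest index. All logarithms are natural. We write
\begin{equation}
L=\log k,\qquad \alpha=b\,k/L ,
\end{equation}
and measure the sample size by $b$.

\paragraph{Generalisation error ---}
The Bayes-optimal error $\eB$ is the minimum of $\pr(\hat y(x_{\rm new},\cD)\neq y_{\rm new})$ over all predictors $\hat y$, linear or not. The probability is over the teacher, the training set and a new example. Labels depend only on differences of columns of $W^*$. We therefore say that a student achieves \emph{exact recovery} if it outputs $(w_l-w_k)_{l\in[k]}$ with probability at least $1-1/d$. On that event it classifies every input as the teacher does.

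\section{Main theoretical results}

\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(A1)}] $P_0$ is a fixed law with mean $0$, variance $1$ and finite support $\cA$. The smallest distance between two points of $\cA$ is $\Delta$.
\item[\textbf{(A2)}] $k,d\to\infty$ along a sequence with $\log k=d^{o(1)}$.
\end{itemize}
Assumption (A2) covers arbitrarily slow growth of $k$, the proportional regime $k\asymp d$, and every polynomial regime $k=d^\gamma$. Statements about exact recovery hold for all sufficiently late terms of the sequence. Polynomial time means ${\rm poly}(k,d)$ arithmetic operations.

\subsection{General discrete teachers}

\begin{theorem}\label{thm:general}
Assume (A1)--(A2) and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $b\le(1-\epsilon)\,4\Delta^{-2}\log L$, then $\eB\to1$.
\item[(ii)] If $b\ge(1+\epsilon)\,4\Delta^{-2}\log L$, a polynomial-time algorithm achieves exact recovery.
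\end{enumerate}
\end{theorem}

\subsection{Rademacher teachers}

For $\cA=\{\pm1\}$ we resolve the transition up to an arbitrarily small additive error in $b$. Define
\begin{subequations}
\begin{align}
b_{\rm IT}&=\log L-\tfrac32\log\log L+\tfrac12\log\pi-\log\log\log L,\\
b_{\rm AMP}&=\log L-\tfrac32\log\log L+\tfrac12\log\pi-1 .
\end{align}
\end{subequations}

\begin{theorem}\label{thm:binary}
Let the teacher be Rademacher, assume (A2) and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $b\le b_{\rm IT}-\epsilon$, then $\eB\to1$.
\item[(ii)] If $b\ge b_{\rm IT}+\epsilon$, exact recovery is possible.
\item[(iii)] If $b\ge b_{\rm AMP}+\epsilon$, a polynomial-time algorithm achieves exact recovery.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline.}
Each class has about $N=bd/L$ examples. They resemble Gaussian vectors whose component along $w_l$ is pinned near $\sqrt{2L}$, with variance $O(1/L)$ (Appendix~\ref{app:geometry}). Their mean is then a Gaussian observation of $w_l$ at signal-to-noise ratio $2b$. For Rademacher weights it leaves an entropy of about $\pi\beta N$, where
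\begin{equation}\label{eq:beta}
\beta=\frac{L\,p(2b)}{b},\qquad p(s)=\frac{e^{-s/2}}{\sqrt{2\pi s}} .
\end{equation}
The pinning provides in addition $N$ noisy linear equations for $w_l$, each worth about $\frac12\log b$ nats. Recovery should thus become possible at $2\pi\beta=\log b$. AMP turns out to solve these equations when $2\pi\beta<e$. These are the two thresholds, since for fixed $t\in\R$
\begin{equation}\label{eq:betavalues}
2\pi\beta=(1+o(1))\,e^{-t}\log b\ \text{ at }b=b_{\rm IT}+t,\qquad 2\pi\beta\to e^{1-t}\ \text{ at }b=b_{\rm AMP}+t .
\end{equation}
Appendix~\ref{app:converse} shows that the training set holds no more information than this, even if all other columns of the teacher are revealed. Appendix~\ref{app:algorithm} shows that this information can be extracted.

\subsection{Thresholds at a fixed number of classes}

We now take $d\to\infty$ first, as in \cite{source}. Let $\alpha_{\rm IT}(k)$ be the infimum of the $\alpha$ for which $\eB\to0$ as $d\to\infty$. For a Rademacher teacher, the state evolution of Bayes-optimal AMP \cite[Sections 2.2 and 3]{source} reduces to a scalar recursion. Indeed, the channel only sees the projection of its input by $P=I_k-\one\one^\top/k$, and by permutation symmetry the order parameters are multiples of the identity on $\one^\perp$. Set
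\begin{equation}
\mathsf m(s)=\frac{\E\big|P\big(w-\E[w\mid P(\sqrt s\,w+g)]\big)\big|^2}{k-1},\qquad
\mathsf J(m)=\frac{\E\big|\E[z-\omega\mid y,\omega]\big|^2}{m^2}.
\end{equation}
Here $w$ is uniform on $\{\pm1\}^k$, $g\sim\cN(0,I_k)$ and $\omega\sim\cN(0,(1-m)I_k)$ are independent, $z=\omega+\sqrt m\,g$, and $y=\argmax_l z_l$. The mean squared error of AMP follows
\begin{equation}\label{eq:SE}
m_0=1,\qquad m_{t+1}=\mathsf m(s_t),\qquad s_t=\frac{\alpha}{k-1}\,\mathsf J(m_t).
\end{equation}
Let $\alpha_{\rm AMP}(k)$ be the infimum of the $\alpha$ for which $m_t\to0$.

\begin{theorem}\label{thm:fixed}
For a Rademacher teacher, as $k\to\infty$,
\[
\alpha_{\rm IT}(k)=\frac{k}{\log k}\,(b_{\rm IT}+o(1)),\qquad \alpha_{\rm AMP}(k)=\frac{k}{\log k}\,(b_{\rm AMP}+o(1)).
\]
In particular $\alpha_{\rm IT}(k)<\alpha_{\rm AMP}(k)$ for all large $k$, and
\[
\frac{\alpha_{\rm AMP}(k)}{\alpha_{\rm IT}(k)}=1+(1+o(1))\,\frac{\log\log\log\log k}{\log\log k}.
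\]
\end{theorem}

The proof is in Appendix~\ref{app:SE}.

\section{The learning algorithm}\label{sec:algorithm}

The student first discards examples until $b$ equals the lower bound in the relevant statement. It sets aside $o(kd/L)$ examples for Step 3, and keeps $N=(b-o(1))d/L$ examples of each class from the rest. Let $\mu$ be the expected maximum of $k$ independent standard Gaussians.

Steps 1 and 2 treat each class separately. Let $X\in\R^{N\times d}$ contain its inputs, and let $\Pi\in\R^{(N-1)\times N}$ have orthonormal rows orthogonal to $\one$. The rescaled class mean, the centred inputs and the signal-to-noise ratio are
\begin{equation}\label{eq:hA}
h=\frac{\mu}{\sqrt d}\,X^\top\one,\qquad A=\frac{\Pi X}{\sqrt{N-1}},\qquad s=\frac{\mu^2N}{d}.
\end{equation}

\paragraph{Step 1: a first estimate ---} There is one variant for each positive result.
\begin{enumerate}
\item[(a)] For Theorem~\ref{thm:general}(ii), round each entry of $h/s$ to the nearest point of $\cA$, and go to Step 3.
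\item[(b)] For Theorem~\ref{thm:binary}(ii), minimise $|Xw'/\sqrt d-\mu\one|$ over $w'\in\{\pm1\}^d$. This is the only step that is not efficient.
\item[(c)] For Theorem~\ref{thm:binary}(iii), fix a large constant $R$ and a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-R,R]$ and $0$ outside $[-R-1,R+1]$. Let
\[
f_\lambda(v,h)=\chi(h)\tanh(h+\lambda v)+(1-\chi(h))\sign h
\]
act entrywise. From $w^0=f_0(0,h)$ and $\rho^{-1}=0$, run a constant number of iterations of
\begin{equation}\label{eq:amp}
\rho^t=-Aw^t+\kappa_t\rho^{t-1},\qquad w^{t+1}=f_{\lambda_t}(w^t+A^\top\rho^t,h),
\end{equation}
and take signs. The constants $\lambda_t,\kappa_t$ are given in Eq.~\eqref{eq:ampconstants}.
\end{enumerate}

\paragraph{Step 2: thresholding ---} Let $w'$ be the current estimate. For $\gamma=\gamma_0,\gamma_0+1,\dots,\lfloor c_0b\rfloor$, first reset $w'_j\leftarrow\sign h_j$ wherever $|h_j|>\gamma$. Then update simultaneously
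\begin{equation}
w'_j\leftarrow\sign\big((w'-A^\top Aw')_j\big)\qquad\text{wherever }|h_j|\le\gamma .
\end{equation}
The values of $\gamma_0$ and $c_0$ are fixed in Appendix~\ref{app:algorithm}.

\paragraph{Step 3: perceptron rounds ---} Subtract the estimate for class $k$ from all estimates, and call the results $\hat w_l$. In each of $O(\log d)$ rounds, take $n'$ fresh examples $(x_\nu,y_\nu)$, compute $\hat y_\nu=\argmax_l\hat w_l\cdot x_\nu$, and set
\begin{equation}\label{eq:S}
S_l=\frac{(k-1)\sqrt d}{\mu n'}\sum_{\nu=1}^{n'}x_\nu\big(\one\{y_\nu=l\}-\one\{\hat y_\nu=l\}\big).
\end{equation}
Replace $\hat w_l$ by $\hat w_l+S_l-S_k$, rounded entrywise to the difference set $\cA-\cA$. The batch sizes $n'$ decrease geometrically and are given in Appendix~\ref{app:cleanup}.

\section{Results for many classes}

\paragraph{Fewer examples than weights ---} The number of examples per weight at the threshold is of order $\log\log k/\log k$, which tends to zero. This is possible because a label carries up to $\log k$ nats. Counting nats gives only the lower bound $b\gtrsim1$, however, and the threshold exceeds it by the diverging factor $\log\log k$. Most examples are spent on the last few weights, which is why the spacing of the alphabet matters and its entropy does not.

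\paragraph{Accurate weights, wrong labels ---} When $b$ is any fixed multiple of $\log L$, Step 1(a) already finds all but a vanishing fraction of the weights. Below the threshold the classification error nevertheless tends to one. The two largest scores typically differ by about $L^{-1/2}$, so prediction requires the fraction of wrong weights to be $O(1/L)$.

\paragraph{Why the hard phase closes ---} An example adds about $2L/d$ to the signal-to-noise ratio of its class mean. This is worth up to $L$ nats, the entire entropy of its label. To leading order nothing is left for an exhaustive search to exploit. The committee machine behaves in the opposite way: its conjectured hard phase widens with the number of hidden units \cite{aubin}.

\paragraph{Limitations ---} Between $b_{\rm IT}$ and $b_{\rm AMP}$ we prove only that AMP fails at fixed large $k$. This is commonly taken as evidence of hardness \cite{celentano}, but we prove no lower bound against all efficient algorithms. The closing of the gap does not depend on any such conjecture. Finally, the expansions involve iterated logarithms and should not be read as numerical approximations at moderate $k$.

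\newpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Toolbox}

\paragraph{Notations ---} Since examples can be discarded, it suffices to prove each statement with equality in its condition on $b$, up to rounding $n$. Hence $b\asymp\log L$ throughout. The constants $C,c>0$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi$, $\Phi$, $Q=1-\Phi$ for the Gaussian density, distribution function and tail. The letter $g$ denotes standard Gaussian variables or vectors.

A quantity is \emph{negligible} if it is $O(L^{-K})$ for every $K$. By (A2), $k^{-c}$ and $d^{-c}$ are negligible. Put $u_l=w_l/\sqrt d$ and $r=d^{-1/3}$. A teacher is \emph{good} if $|u_i\cdot u_j-\delta_{ij}|\le r$ for all $i,j$. By Hoeffding's inequality this fails with probability at most $2k^2e^{-cd^{1/3}}$. The Gram matrix of a good teacher has norm at most $1+kr$. All estimates below are uniform over good teachers and classes.

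\paragraph{Known results ---} We use the Gaussian Poincar\'e, Gaussian concentration and Efron--Stein inequalities \cite{blm}, Borell's bound $\E V^2\le C(\E|V|)^2$ for log-concave $V$, and the following facts.
\begin{itemize}
\item[(T1)] The maximum of $k$ independent standard Gaussians has variance $O(1/L)$, and its mean satisfies $\mu^2=2L-\log L+O(1)$ \cite[\S28.6]{cramer}. Consequently $kQ(\mu+t)\le Ce^{-\mu t}$ for $t\ge0$.
\item[(T2)] (Slepian; see \cite{vershynin}.) The probability that all coordinates of a centred Gaussian vector are positive does not decrease when the correlations increase.
\item[(T3)] Let $K$ be a convex set of standard Gaussian measure $q>0$. The optimal quadratic transport map $\Psi$ from the standard Gaussian to its conditioning on $K$ is the $1$-Lipschitz gradient of a convex function \cite{caffarelli}, and $\E|\Psi(g)-g|^2\le2\log(1/q)$ \cite{talagrand}. In particular the conditioned law has covariance at most $I$ and satisfies Gaussian concentration.
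\item[(T4)] For a finitely supported vector $w$, the derivative in $s$ of the entropy $H(w\mid\sqrt s\,w+g)$ equals $-\frac12\E|w-\E[w\mid\sqrt s\,w+g]|^2$, and this mean squared error is non-increasing in $s$ \cite{guo}. The same holds with further conditioning on data independent of $g$.
\item[(T5)] If $B\in\R^{m\times q}$ has i.i.d.\ $\cN(0,1/m)$ entries, then with probability at least $1-2e^{-t^2/2}$ every unit vector $v$ satisfies $\big||Bv|-1\big|\le(\sqrt q+t)/\sqrt m$ \cite{vershynin}.
\item[(T6)] (State evolution \cite{bayati,javanmard}.) Let $B$ be as in (T5), with $q/m\to\vartheta\in(0,\infty)$. Let $h\in\R^q$ be independent of $B$, with empirical law converging, together with its moments, to the law of $\mathsf h$. Let $f_t(v,h)$ and $\partial_vf_t$ be bounded and Lipschitz, and let $w^0=f(h)$ with $f$ bounded and Lipschitz. Put $\sigma_0^2=\vartheta\,\E(1-f(\mathsf h))^2$ and
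\[
\sigma_{t+1}^2=\vartheta\,\E\big(1-f_t(1+\sigma_tg,\mathsf h)\big)^2,\qquad \kappa_{t+1}=\vartheta\,\E\,\partial_vf_t(1+\sigma_tg,\mathsf h),
\]
and assume $\sigma_t>0$. Then the iteration $\rho^t=B(\one-w^t)+\kappa_t\rho^{t-1}$, $w^{t+1}=f_t(w^t+B^\top\rho^t,h)$, with $\rho^{-1}=0$, satisfies $|w^t-\one|^2/m\to\sigma_t^2$ in probability for each $t$. (The references use an empirical average in place of $\kappa_t$. It converges to $\kappa_t$, so by induction the two iterations differ by $o(\sqrt m)$.)
\end{itemize}

\paragraph{The scalar channel ---} For $w\sim P_0$, let $\cH(s)$ and $\mmse(s)$ be the conditional entropy and the minimal mean squared error of $w$ given $\sqrt s\,w+g$. The entropy is at least the minimal probability of error. Considering two points at distance $\Delta$, we get
\begin{equation}\label{eq:Hgeneral}
\cH(s)\ge c\,Q(\Delta\sqrt s/2).
\end{equation}
In the Rademacher case, $\cH(s)=\E\log(1+e^{-2\mathsf h})$ and $\mmse(s)=\E(1-\tanh\mathsf h)^2$, where $\mathsf h=s+\sqrt s\,g$ has density $p(s)\,e^{t-t^2/(2s)}$. Substituting $x=e^t$ gives
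\begin{equation}\label{eq:pi}
\int\log(1+e^{-2t})\,e^t\dd t=\int(1-\tanh t)^2e^t\dd t=\pi .
\end{equation}
By monotone convergence,
\begin{equation}\label{eq:Hbinary}
\cH(s)\sim\pi p(s),\qquad\mmse(s)\sim\pi p(s)\qquad(s\to\infty).
\end{equation}

\section{Geometry of the classes}\label{app:geometry}

The first lemma needs only pairwise near-orthogonality, so it applies also when $k\gg d$.

\begin{lemma}\label{lem:cells}
Let $k$ be large and $\tau L\le c$. Let $u_1,\dots,u_k,\hat u_1,\dots,\hat u_k$ be any vectors such that $u_i\cdot u_j$, $u_i\cdot\hat u_j$ and $\hat u_i\cdot\hat u_j$ are all within $\tau$ of $\delta_{ij}$. For standard Gaussian $x$, let $Y_l$ and $\hat Y_l$ indicate that $l$ maximises $u_i\cdot x$ and $\hat u_i\cdot x$ respectively.
\begin{enumerate}
\item[(a)] $\E Y_l=(1+O(\tau L))/k$.
\item[(b)] $\E[xY_l]=\sum_{i\ne l}a_{li}(u_l-u_i)$, with $a_{li}=(1+O(\tau L))\frac{\mu}{k(k-1)}$. If $x'$ is obtained from $x$ by resampling its component along a unit vector $\theta$, then
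\[
\pr\big(Y_l(x)\neq Y_l(x')\big)\le C\sum_{i\neq l}a_{li}\,|\theta\cdot(u_l-u_i)| .
\]
\item[(c)] $\pr(Y_l\ne\hat Y_l)\le C\sqrt{\tau L}/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m<k$, let $O_m(\varrho)$ be the probability that $m$ standard Gaussians with common correlation $\varrho$ are all positive. Put $a^2=\varrho/(1-\varrho)$ and let $M$ be the maximum of $m+1$ independent standard Gaussians. Then
\[
O_m(\varrho)=\int\varphi(t)\Phi(at)^m\dd t=\frac{e^{\psi(1/\varrho-2)}}{a(m+1)},\qquad\psi(v)=\log\E e^{-vM^2/2}.
\]
The function $\psi$ is convex and decreasing, with $\psi(0)=0$ and $\psi(-1/2)\le\log(\sqrt2k)$. So $|\psi'|\le CL$ on $[-1/4,\infty)$, and $\log O_m$ is $CL$-Lipschitz on $[1/4,4/7]$. By (T2), if all correlations equal $\varrho+O(\tau)$ with $\varrho\in\{1/3,1/2\}$, the orthant probability is $(1+O(\tau L))O_m(\varrho)$.

(a) Put $z_i=u_i\cdot x$. The differences $z_l-z_i$ have correlations $1/2+O(\tau)$, and $O_{k-1}(1/2)=1/k$.

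(b) The divergence theorem on the cone $\{Y_l=1\}$ gives the identity, where $a_{li}$ is the density of $z_l-z_i$ at zero times $\pr(z_l>z_j\ \forall j\ne l,i\mid z_l=z_i)$. The conditional correlations are $1/3+O(\tau)$. So $a_{li}$ is within a factor $1+O(\tau L)$ of its value $a_*$ for orthonormal vectors. In the orthonormal case, the inner product of the identity with $u_l$ reads $\mu/k=(k-1)a_*$.

A line parallel to $\theta$ meets the cone in an interval, say of Gaussian measure $q$. Resampling changes the indicator with probability $2q(1-q)$. By the one-dimensional Gaussian isoperimetric inequality, this is at most $C$ times the sum of $\varphi$ over the endpoints. After integration over the lines, the endpoints on facet $i$ contribute $a_{li}|\theta\cdot(u_l-u_i)|$.

(c) Take $\sigma^2=C\tau$ with $C$ large. The $2(k-1)$ variables $(u_l-u_i)\cdot x$ and $(\hat u_l-\hat u_i)\cdot x$ have correlations at least those of $g_l-g_i+\sigma g_i'$ and $g_l-g_i-\sigma g_i'$. The latter equal $1/(2+\sigma^2)$ for different $i$ and $(2-\sigma^2)/(2+\sigma^2)$ for equal $i$. By (T2),
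\[
\E Y_l\hat Y_l\ \ge\ e^{-\lambda}:=\pr\Big(g_l\ge\max_{i\neq l}(g_i+\sigma|g_i'|)\Big).
\]
Shifting $g_l$ by $t>0$ raises this probability to at most $e^{-\lambda+t\sqrt{2\lambda}}$. This is trivial if $t\ge\sqrt{2\lambda}$, and otherwise follows from H\"older's inequality with exponent $\sqrt{2\lambda}/t$ on the density $e^{tg_l-t^2/2}$. The random shift $t=\sigma|g_l'|$ gives probability exactly $1/k$, by exchangeability. Since $\E e^{v|g|}\le e^{v+v^2/2}$, we obtain $\lambda-L\le\sigma\sqrt{2\lambda}+\sigma^2\lambda$, and hence $\lambda\le L+C\sqrt{\tau L}$. Now apply (a) to $\pr(Y_l\ne\hat Y_l)=\E Y_l+\E\hat Y_l-2\E Y_l\hat Y_l$.
\end{proof}

For the rest of this section fix a good teacher and a class $l$. Write $u=w_l/|w_l|$ and $z=u\cdot x$, and let $\E_l$ and $\pr_l$ denote conditioning on $y=l$.

\begin{lemma}\label{lem:moments}
$|\E_lx-\mu u|$ is negligible, and $\E_l(z-\mu)^2\le C/L$.
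\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cells}, $\E_lx=\sum_{i\ne l}c_i(u_l-u_i)$ with $c_i=(1+O(rL))\mu/(k-1)$. Moreover $|\sum_ic_iu_i|^2\le C(1+kr)\mu^2/k$, which is negligible. This proves the first claim. By (T1), $\pr_l(z>\mu+t)\le2kQ(\mu+t)\le Ce^{-\mu t}$, so $\E_l(z-\mu)_+\le C/\mu$. Since $\E_lz-\mu$ is negligible, $\E_l|z-\mu|\le C/\mu$. The conditional law of $z$ is a marginal of a log-concave law, so Borell's bound applies.
\end{proof}

An \emph{ideal example} of class $l$ is $zu+g^\perp$, where $z$ has its law under $\pr_l$ and $g^\perp$ is an independent standard Gaussian vector in $u^\perp$. The next result transfers robust properties of ideal examples to real ones, and also boosts their probability.

\begin{proposition}\label{prop:transfer}
Let $d/L\le N\le d$. Let $X$ and $X^\circ$ have $N$ i.i.d.\ rows, which are real and ideal examples of class $l$ respectively. There is a negligible $\eta$ with the following property. If $\cG$ is a set of matrices that contains $X^\circ$ with probability at least $3/4$, then
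\[
\pr\Big(\inf_{X'\in\cG}\|X-X'\|\ge\eta\sqrt N\Big)\le e^{-\sqrt d}.
\]
\end{proposition}

\begin{proof}
Given $z$, the component of a real example in $u^\perp$ is a Gaussian conditioned on a convex set, of Gaussian measure $q_z$ say. Let $\Psi_z$ be the map of (T3). Couple $zu+\Psi_z(g^\perp)$ with $zu+g^\perp$, and let $e=\Psi_z(g^\perp)-g^\perp$ be their difference. Its Jacobian in $g^\perp$ is $-K$, with $0\preceq K\preceq I$.

Fix a unit vector $\theta\perp u$, and put $\zeta=\theta\cdot x$ and $m(z)=\E_l[\zeta\mid z]$. We have $K^2\preceq K$ and $(I-K)^2\preceq I-K$. So the Poincar\'e inequality gives
\[
\Var(\theta\cdot e\mid z)\le\E[\theta^\top K\theta\mid z],\qquad \Var_l(\zeta\mid z)\le1-\E[\theta^\top K\theta\mid z].
\]
It follows that
\begin{equation}\label{eq:displacement}
\E(\theta\cdot e)^2\le1-\E_l\zeta^2+2\,\E_l\,m(z)^2 .
\end{equation}

Let $x$ and $x'$ be as in Lemma~\ref{lem:cells}(b). Conditioned on $Y_l(x')=1$, the pair $(z,\theta\cdot x')$ has the law of $(z,\zeta)$ under $\pr_l$. Conditioned on $Y_l(x)=1$, it has the law of $(z,g)$, with $g$ independent of $z$. The total variation distance between these laws is therefore at most
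\[
2k\,\pr\big(Y_l(x)\ne Y_l(x')\big)\le\frac{C\mu}{k}\sum_i|\theta\cdot u_i|\le C\mu\sqrt{1/k+r}=:\eta_1 ,
\]
which is negligible. Also $\E_l\zeta^4\le CL^2$, because $\pr(y=l)\ge1/(2k)$. Compare the expectations of $\zeta^2$ and of $m(z)\zeta$ under the two laws. By Cauchy--Schwarz, $|\E_l\zeta^2-1|$ and $\E_l\,m(z)^2$ are at most $CL\sqrt{\eta_1}$. By \eqref{eq:displacement}, $\|\E ee^\top\|$ is negligible.

Given $z$, the norm $|e|$ is $1$-Lipschitz in $g^\perp$ and has second moment at most $2\log(1/q_z)$. Since $\pr_l(q_z\le t)\le2kt$, we get $\E|e|^4\le CL^2$. Thus $E=X-X^\circ$ satisfies
\[
\E\big\|E^\top E-N\,\E ee^\top\big\|_F^2\le CNL^2 .
\]
With probability at least $3/4$ we then have $\|E\|^2\le N\|\E ee^\top\|+CL\sqrt N\le\eta_2^2N$, for a negligible $\eta_2$.

The operator-norm distance from $X$ to $\cG$ therefore has a median at most $\eta_2\sqrt N$. This distance is $1$-Lipschitz for the Frobenius norm, and $X$ is a Gaussian matrix conditioned on a convex set. By (T3) the distance exceeds its median by $2d^{1/4}$ with probability at most $e^{-\sqrt d}$. Take $\eta=\eta_2+2d^{1/4}/\sqrt N$.
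\end{proof}

\section{Proof of the impossibility results}\label{app:converse}

In this section $N=n/k=bd/L$.

\begin{proposition}\label{prop:converse}
Assume (A1)--(A2) and $b\asymp\log L$. If for some fixed $\delta>0$
\begin{equation}\label{eq:condition}
\cH(2b+\delta)\ge(1+\delta)\,\frac{b\log b}{2L},
\end{equation}
then $\eB\to1$.
\end{proposition}

In Theorem~\ref{thm:general}(i), Eq.~\eqref{eq:Hgeneral} gives $\cH(2b+1)\ge L^{-1+\epsilon-o(1)}$, so \eqref{eq:condition} holds with $\delta=1$. In Theorem~\ref{thm:binary}(i), Eqs.~\eqref{eq:Hbinary} and \eqref{eq:betavalues} give $\cH(2b+\delta)\sim e^{\epsilon-\delta/2}\,b\log b/(2L)$, so \eqref{eq:condition} holds with $\delta=\epsilon/2$. It remains to prove the proposition.

Fix a class $l$, write $w=w_l$, and reveal the other columns $W_{-l}$. Given $x$ and $W_{-l}$, the label and the indicator $Y=\one\{y=l\}$ determine each other. Let $G\subset\cA^d$ be the set of vectors that complete $W_{-l}$ to a good teacher.

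\subsection{Comparison with a Gaussian channel}

\begin{lemma}\label{lem:entropy}
Fix $W_{-l}$ and $\delta>0$, and put $t_0=b\log b$. For every prior of $w$ supported on $G$,
\[
H(w\mid\cD)\ \ge\ H\big(w\mid\sqrt{2b+\delta}\,w+g\big)-N\big(\tfrac12\log t_0+C\big).
\]
\end{lemma}

\begin{proof}
\emph{One example.} Fix $w\in G$ and a unit vector $e$. Put $\varrho=e\cdot w/|w|$, $t=L(1-\varrho^2)$ and $\zeta=e\cdot x$. By Lemma~\ref{lem:moments} and (T3), $\E_l\zeta-\varrho\mu$ is negligible and $\Var_l\zeta\le C(1+t)/L$.

Round $\varrho$ towards zero to a multiple $\bar\varrho$ of $1/L$, and put $\sigma^2=1/L+1-\bar\varrho^2\asymp(1+t)/L$. Let $\mathcal R$ be the density of $\cN(\bar\varrho\mu,\sigma^2)$ relative to $\cN(0,1)$. Predict $Y=1$ with odds $\mathcal R(\zeta)/k$. The logarithmic loss is $Y(L-\log\mathcal R)+\log(1+\mathcal R/k)$, and its last term has mean at most $1/k$. By (T1),
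\begin{align*}
\E_l[L-\log\mathcal R]&=L+\log\sigma+\frac{\E_l(\zeta-\bar\varrho\mu)^2}{2\sigma^2}-\frac{\E_l\zeta^2}{2}\\
&\le L+\frac12\log\frac{1+t}{L}-\frac{\varrho^2\mu^2}{2}+C\ \le\ t+\frac12\log(1+t)+C .
\end{align*}
Use Lemma~\ref{lem:cells}(a) and $\log(1+t)\le\log t_0+(1+t)/t_0$. The mean loss is at most
\begin{equation}\label{eq:oneloss}
k^{-1}\big[(1+1/t_0)\,t+\tfrac12\log t_0+C\big].
\end{equation}

\emph{One block.} Let $J=\lceil L^3\rceil$, and consider $J$ blocks of $n_0=\lceil n/J\rceil$ examples. Let $\cF$ consist of the first $j$ blocks and of $\sqrt v\,w+g$. Put $F_j(v)=H(w\mid\cF)$ and $M_j(v)=\E|w-\hat w|^2\le Cd$, where $\hat w=\E[w\mid\cF]$.

Choose $e$ so that $\hat w\in\R e$. Then $|w|^2(1-\varrho^2)\le|w-\hat w|^2$, which gives $\E t\le LM_j(v)/d+rL$. The difference $F_j(v)-F_{j+1}(v)$ is the entropy of the labels of the next block, given its inputs and $\cF$. Revealing $\bar\varrho$ costs at most $C\log L$ nats. After that, the conditional entropy of each label is at most the expectation of \eqref{eq:oneloss}. Hence
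\[
F_j(v)-F_{j+1}(v)\le\tfrac a2M_j(v)+K,
\]
where
\[
a=\frac{2n_0L}{kd}\Big(1+\frac1{t_0}\Big),\qquad K=C\log L+\frac{n_0}{k}\big(\tfrac12\log t_0+C\big).
\]
By (T4), $F_j(v)-F_j(v+a)\ge\frac a2M_j(v+a)$. Therefore
\[
F_{j+1}(v)\ge F_j(v+a)-K-\tfrac a2\big[M_j(v)-M_j(v+a)\big].
\]

\emph{Summation.} Take $v=v_0+(J-1-j)a$, sum over $0\le j<J$, and average over $v_0\in[0,\delta/2]$. Since $0\le M_j\le Cd$, each bracket has average at most $Cad/\delta$. We have $Ja=2b+o(1)$, and $H(w\mid\cD)\ge F_J(v_0)$. So
\[
H(w\mid\cD)\ge F_0(2b+\delta)-JK-CJa^2d/\delta .
\]
Here $JK\le N(\frac12\log t_0+C)$ and $Ja^2d=O(b^2d/L^3)=o(N)$.
\end{proof}

\subsection{From entropy to classification error}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $\mathsf P$ denote posterior probabilities under the prior $P_0^{\otimes d}$, and let $\cI=-\log\mathsf P(w\mid\cD,W_{-l})$, evaluated at the true $w$. We first show that
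\begin{equation}\label{eq:surprisal}
\pr\big(\cI\ge\tfrac\delta4N\log b\big)\to1 .
\end{equation}

Fix $W_{-l}$ and a set $U\subset G$ of prior mass at least $1/L$. A subscript $U$ refers to the prior conditioned on $U$. For $S=\sqrt{2b+\delta}\,w+g$,
\[
H_U(w\mid S)=\E_U[-\log\mathsf P(w\mid S)]+\E_U\log\mathsf P(U\mid S)\ge d\,\cH(2b+\delta)-C\sqrt{dL}-\log L .
\]
Indeed, without conditioning $-\log\mathsf P(w\mid S)$ is a sum of $d$ i.i.d.\ terms of bounded variance, so Cauchy--Schwarz controls the first term. The second term exceeds $\log P_0^{\otimes d}(U)$ by a Kullback--Leibler divergence.

Conditioning on $U$ increases the posterior mass of each point of $U$. So Lemma~\ref{lem:entropy} and \eqref{eq:condition} give $\E_U\cI\ge H_U(w\mid\cD)\ge\frac\delta3N\log b$. Since $U$ was arbitrary, the set of $w\in G$ with $\E[\cI\mid W^*]<\frac\delta3N\log b$ has prior mass less than $1/L$.

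Deleting one example changes $\cI$ by $-\log q$ if $Y=1$ and by $-\log(1-q)$ if $Y=0$. Here $q$ is the conditional probability of $Y=1$ given its input, the other examples and $W_{-l}$. We have $\E q\le2/k$, and
\[
q\log^2q+(1-q)\log^2(1-q)\le CL^2(q+1/k).
\]
By Efron--Stein, $\E\Var(\cI\mid W^*)\le CnL^2/k=o(N^2)$. This proves \eqref{eq:surprisal}.

Now draw $w'$ from $\mathsf P(\cdot\mid\cD,W_{-l})$, conditionally independently of $w$. The triples $(w',\cD,W_{-l})$ and $(w,\cD,W_{-l})$ have the same law. So with probability $1-o(1)$, both $w$ and $w'$ lie in $G$, and $w'$ has posterior mass at most $e^{-(\delta/4)N\log b}$. Put $\ell=\sqrt{\log b}$. The Hamming ball of radius $\ell d/L$ around $w$ has $e^{O(N\ell)}$ points, because $b\asymp\log L$. Hence $w'$ lies outside this ball with probability $1-o(1)$.

For such a pair, the unit vectors $u=w/|w|$ and $u'=w'/|w'|$ satisfy $|u-u'|^2\ge c\ell/L$, and so $|u+u'|\le2(1-c\ell/L)$. Let $Y$ and $Y'$ indicate that a new input $x$ receives label $l$ from the two teachers. If $YY'=1$, then either one of $u\cdot x$ and $u'\cdot x$ is below $\mu-\sqrt\ell/\mu$, or $(u+u')\cdot x\ge2(\mu-\sqrt\ell/\mu)$. Lemma~\ref{lem:moments} with Chebyshev's inequality handles the first case and (T1) the second:
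\[
\E_x[YY']\le\frac Ck\Big(\frac1\ell+e^{\sqrt\ell-c\ell}\Big)=o(1/k).
\]
For the remaining pairs, $\E_x[YY']\le2/k$ if $w\in G$, while $\pr(w\notin G)=o(1/k)$.

Thus $q_l=\pr(y_{\rm new}=l\mid x_{\rm new},\cD,W_{-l})$ satisfies $\E q_l^2=\E YY'=o(1/k)$, uniformly in $l$. For any predictor $\hat y$,
\[
\pr(\hat y=y_{\rm new})=\sum_l\E\big[\one\{\hat y=l\}\,q_l\big]\le\Big(\sum_l\E q_l^2\Big)^{1/2}\to0 .\qedhere
\]
\end{proof}

\section{Analysis of the algorithm}\label{app:algorithm}

Fix a good teacher. We show that after Steps 1 and 2, for some fixed $\delta>0$,
\begin{equation}\label{eq:target}
\text{the estimate of each }w_l\text{ has at most }d\,L^{-1-\delta}\text{ wrong entries.}
\end{equation}
We then show that Step 3 removes all errors. Each failure probability will be at most $e^{-d^c}$. Together these facts prove Theorem~\ref{thm:general}(ii) and Theorem~\ref{thm:binary}(ii)--(iii).

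\subsection{Reduction to ideal examples}

Let $n_1=(b-o(1))kd/L$ be the number of examples not set aside, and take $N=\lfloor(1-1/L)n_1/k\rfloor$. By Lemma~\ref{lem:cells}(a) and Chernoff's bound, every class receives at least $N$ examples, except with probability $ke^{-cN/L^2}$. The first $N$ examples of a class in an infinite stream are i.i.d.\ with law $\pr_l$. By (T1), $s=2b-o(1)$, and hence $d\,p(s)=(1+o(1))\beta N$.

Write $w=w_l$ and $u=w/|w|$. The ideal matrix is $X^\circ=(\mu\one+\xi)u^\top+Z(I-uu^\top)$, where $Z$ is a standard Gaussian matrix independent of $\xi\in\R^N$. Define
\[
g=\frac{Z^\top\one}{\sqrt N},\qquad\bar h=sw+\sqrt s\,g,\qquad B=\frac{\Pi Z}{\sqrt{N-1}},\qquad\xi'=\frac{\Pi\xi}{\sqrt{N-1}} .
\]
Then $\bar h$, $B$ and $\xi$ are independent, and $B$ has i.i.d.\ $\cN(0,1/(N-1))$ entries. For $X^\circ$, the quantities \eqref{eq:hA} are
\[
h^\circ=\bar h+\Big(s(\sqrt d-|w|)+\frac{\mu\,\one\cdot\xi}{\sqrt d}-\sqrt s\,g\cdot u\Big)u,\qquad A^\circ=B+(\xi'-Bu)u^\top .
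\]
By Lemma~\ref{lem:moments}, the entries of $\xi$ have negligible mean and second moment $O(1/L)$. Together with (T5), this gives an event $\Omega$ of probability at least $0.9$ on which
\begin{equation}
|\xi|^2\le CN/L,\qquad|g|\le2\sqrt d,\qquad|Bu|\le2,\qquad\|A^\circ\|\le C\sqrt L,
\end{equation}
and $|h^\circ-\bar h|/\sqrt d$ is negligible. On $\Omega$, every $X$ with $\|X-X^\circ\|\le\eta\sqrt N$ then satisfies
\begin{equation}\label{eq:close}
|h-\bar h|\le\eta'\sqrt d,\qquad\|A-A^\circ\|\le\eta',
\end{equation}
for a negligible $\eta'$.

We say that a statement holds \emph{robustly} if, outside an event of probability $o(1)$, it holds on $\Omega$ for all such $X$ simultaneously. By Proposition~\ref{prop:transfer}, if a statement about $X$ holds robustly, then it holds for the real examples of all classes except with probability $ke^{-\sqrt d}$. So it suffices to prove \eqref{eq:target} robustly for one class.

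\subsection{Step 1}

\paragraph{Variant (a) ---} Here $s\Delta^2/8=(1+\epsilon)\log L-o(1)$. Fix a small $\delta'>0$. Entry $j$ can be wrong only if $|g_j|\ge(\Delta/2-\delta')\sqrt s$ or $|h_j-\bar h_j|\ge\delta's$. If $\delta'$ is small enough, the expected number of entries of the first kind is at most $dL^{-1-\epsilon/2}$. By \eqref{eq:close}, those of the second kind form a negligible fraction. By Markov's inequality, \eqref{eq:target} holds robustly with $\delta=\epsilon/4$.

\medskip
Until Appendix~\ref{app:cleanup} the teacher is Rademacher. By flipping coordinates we may assume $w=\one$, and we count $\sign0$ as an error. By \eqref{eq:betavalues}, $c\le\beta\le\log b$. Let $V_\gamma=\{j:\bar h_j\le\gamma\}$. The density of $\bar h_j$ at $t$ is at most $p(s)e^t$. So by Chernoff's bound, with probability $1-o(1)$,
\begin{equation}\label{eq:V}
|V_\gamma|\le2\beta Ne^\gamma\qquad\text{for all integers }|\gamma|\le b .
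\end{equation}

\begin{lemma}\label{lem:search}
If $b=b_{\rm IT}+\epsilon$, then variant (b) robustly makes at most $N/\log b$ errors.
\end{lemma}

\begin{proof}
At $w$ the objective is at most $|\xi|+\eta\sqrt N\le C\sqrt{N/L}$. Let $T$ be the error set of a minimiser, and let $v=2\cdot\one_T$. Then $|Xv|\le C\sqrt{Nd/L}$. By \eqref{eq:hA} and \eqref{eq:close},
\begin{equation}\label{eq:twoconditions}
2\sum_{j\in T}\bar h_j\le CN,\qquad|A^\circ v|^2\le Cd/L .
\end{equation}
Since $|g|\le2\sqrt d$ and $s\to\infty$, the first condition forces $|T|\le d/2$. The number of sets that satisfy it is at most
\[
e^{CN}\sum_Te^{-2\sum_{j\in T}\bar h_j}=e^{CN}\prod_j\big(1+e^{-2\bar h_j}\big)\le\exp\big(CN+(1+o(1))\pi\beta N\big).
\]
The last inequality holds with probability $1-o(1)$, by \eqref{eq:Hbinary} and Chebyshev's inequality, since the logarithm of the product has variance $O(\beta N)$.

Condition on $\bar h$ and $\xi$, and fix such a set with $|T|\ge N/\log b$. The component of $v$ orthogonal to $u$ has squared norm $4|T|(1-|T|/d)\ge2|T|$. So $A^\circ v$ has independent Gaussian entries of variance at least $2|T|/(N-1)$. Multiplying its maximal density by the volume of a ball, we see that the second condition in \eqref{eq:twoconditions} has probability at most
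\[
\Big(\frac{Cd}{L|T|}\Big)^{(N-1)/2}\le\Big(\frac{C\log b}{b}\Big)^{(N-1)/2}.
\]
By \eqref{eq:betavalues}, $\pi\beta\sim\frac12e^{-\epsilon}\log b$. The union bound over $T$ therefore tends to zero.
\end{proof}

For variant (c), put $\beta_0=e^{1-\epsilon}/(2\pi)=\lim\beta$. Define $\sigma_0^2=\beta_0\int(1-f_0(0,h))^2e^h\dd h$, $\kappa_0=0$, $\lambda_t=\sigma_t^{-2}$, and
\begin{equation}\label{eq:ampconstants}
\begin{aligned}
\sigma_{t+1}^2&=\beta_0\int\E\big(1-f_{\lambda_t}(1+\sigma_tg,h)\big)^2e^h\dd h,\\
\kappa_{t+1}&=\beta_0\int\E\,\partial_vf_{\lambda_t}(1+\sigma_tg,h)\,e^h\dd h .
\end{aligned}
\end{equation}
The range $h<-R-1$ makes every $\sigma_t$ positive.

\begin{lemma}\label{lem:amp}
Let $b=b_{\rm AMP}+\epsilon$ and fix $\delta'>0$. For suitable constant values of $R$ and of the number of iterations, variant (c) robustly makes at most $\delta'N$ errors.
\end{lemma}

\begin{proof}
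The functions $f_{\lambda_t}$ are bounded and Lipschitz, and $\|A^\circ\|\le C\sqrt L$. Replacing $(h,A)$ by $(\bar h,A^\circ)$ in \eqref{eq:amp} therefore changes $w^t$ by at most $L^{O(t+1)}\eta'\sqrt d=o(\sqrt N)$.

After this replacement, $w^t_j=1$ for all $j$ outside $V=V_{R+1}$. Denoting restriction to columns or entries by a subscript, we have
\[
-A^\circ w^t=A_V^\circ(\one-w^t)_V-\sqrt d\,\xi' .
\]
On $\Omega$, $d|\xi'|^2\le Cd/L=o(N)$. In probability, $|V|/N\to\beta_0e^{R+1}$, and the empirical law of $\bar h_V$ converges with its moments to the density $e^{h-R-1}$ on $(-\infty,R+1]$. Also $\|B_V\|=O(1)$ and $\|A_V^\circ-B_V\|\le C\sqrt{|V|/d}=o(1)$. By induction on $t$, the iterates on $V$ are within $o(\sqrt N)$ of those of (T6) with the matrix $B_V$. Hence $|w^t-w|^2/N=\sigma_t^2+o(1)$ robustly.

By convexity, $(1-f_\lambda(v,h))^2\le(1-\tanh(h+\lambda v))^2+4\cdot\one\{h<-R\}$. Shift $h$ by $\lambda_t+\sqrt{\lambda_t}\,g$ in \eqref{eq:ampconstants} and use \eqref{eq:pi}. Since $e^{-x}\le1/(ex)$ for $x>0$,
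\[
\sigma_{t+1}^2\le\pi\beta_0\,e^{-1/(2\sigma_t^2)}+4\beta_0e^{-R}\le e^{-\epsilon}\sigma_t^2+4\beta_0e^{-R}.
\]
Taking first $R$ and then $t$ large makes $\sigma_t^2<\delta'$. Each wrong sign contributes at least $1$ to $|w^t-w|^2$.
\end{proof}

\subsection{Step 2}

\begin{lemma}\label{lem:threshold}
Put $D_\gamma=60\beta Ne^{-\gamma}$. There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $\gamma_0\in[1,c_0b]$ be an integer with $\gamma_0D_{\gamma_0}\le c_0N$. Then, robustly, Step 2 maps every estimate with at most $D_{\gamma_0}$ errors to one with at most $dL^{-1-c_0/2}$ errors.
\end{lemma}

\begin{proof}
It suffices to show that round $\gamma$ reduces the bound on the number of errors from $D=D_\gamma$ to $D/e$. The final bound is then $60\beta Ne^{-c_0b}$, and $b\sim\log L$. In every round $\gamma D\le c_0N$ and $D\ge dL^{-2}$. The constants $C$ in this proof do not depend on $c_0$.

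Let $U=\{j:|h_j-\bar h_j|>1\}$. By \eqref{eq:close}, $|U|\le\eta'^2d=o(D)$. An entry with $|h_j|>\gamma$ is set wrongly only if $j\in V_{1-\gamma}\cup U$. By \eqref{eq:V} there are at most $D/10$ such entries. So after the reset, $v=w'-w$ has at most $1.1D$ non-zero entries. These entries, and all $j$ with $|h_j|\le\gamma$, lie in $V_{\gamma+1}\cup U$.

Let $\cT$ be the family of sets $T$ with $|T|\le2D$ and $|T\setminus V_{\gamma+1}|\le\eta'^2d$. It depends only on $\bar h$. Since $|V_{\gamma+1}|\le e^{2\gamma}D$, we have $\log|\cT|\le C\gamma D$. Condition on $\bar h$ and $\xi$, and use (T5), Gaussian concentration and a union bound. Except with probability $Ce^{-D}$, all $T\in\cT$ satisfy
\[
\|B_T^\top B_T-I\|^2\le\frac{C\gamma D}{N}\le Cc_0,\qquad
d\,|B_T^\top\xi'|^2\le\frac{Cd\,|\xi'|^2\gamma D}{N}\le\frac{C\gamma D}{b}\le Cc_0D .
\]
Now $\|A_T^\circ-B_T\|\le C\sqrt{D/d}=o(1)$ and $A^\circ w=\sqrt d\,\xi'$, with $|\xi'|=o(1)$. Together with \eqref{eq:close}, this gives
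\[
\|A_T^\top A_T-I\|^2\le Cc_0+o(1),\qquad|A_T^\top Aw|^2\le(Cc_0+o(1))D .
\]

Suppose that $\lceil D/4\rceil$ of the updated entries are wrong. Their union $T$ with the support of $v$ belongs to $\cT$. On each of them the vector
\[
w'-A^\top Aw'-w=(I-A^\top A)v-A^\top Aw
\]
has modulus at least $1$. Its squared norm on $T$ is at most $(Cc_0+o(1))D$, which is a contradiction if $c_0$ is small. The round therefore ends with at most $D/4+D/10<D/e$ errors.
\end{proof}

For variant (b), take $\gamma_0=\lfloor\log(60\beta\log b)\rfloor$. Then $N/\log b\le D_{\gamma_0}\le eN/\log b$ and $\gamma_0D_{\gamma_0}=o(N)$, so Lemmas~\ref{lem:search} and \ref{lem:threshold} give \eqref{eq:target}. For variant (c), take a constant $\gamma_0$ with $60\beta_0\gamma_0e^{-\gamma_0}<c_0$. Then Lemma~\ref{lem:amp} with $\delta'=\beta_0e^{-\gamma_0}$ and Lemma~\ref{lem:threshold} give \eqref{eq:target}.

\subsection{Step 3}\label{app:cleanup}

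We return to a general alphabet and assume \eqref{eq:target}. The rounds are indexed by a number $\tau$ that starts at $2L^{-1-\delta}$ and is halved each time. The last round is the one with $\tau\in[r,2r)$. Put
\[
\sigma=\sqrt{\tau L},\qquad n'=\lceil\sigma^{1/4}kd/L\rceil .
\]
The batch sizes sum to $O(L^{-\delta/8}kd/L)=o(kd/L)$. Note also that $\sigma^2\le2\tau^{\delta/(1+\delta)}$.

\begin{lemma}
Suppose that at the start of round $\tau$ we have $\hat w_l=w_l-w_k+v_l$, where $v_k=0$ and each $v_l$ has at most $\tau d$ non-zero entries. Except with probability $e^{-d^c}$, the same holds at the end of the round with $\tau/2$ in place of $\tau$, and with $0$ in place of $\tau$ if the round is the last.
\end{lemma}

\begin{proof}
The current classifier is the one given by $\hat u_l=(w_l+v_l)/\sqrt d$. All entries of $w_l$ and $v_l$ are bounded and $\tau\ge r$, so Lemma~\ref{lem:cells} applies with tolerance $C\tau$. Part (b), applied to both classifiers, gives entrywise
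\[
\E S_l=-v_l+\frac1k\sum_iv_i+O(\tau L),\qquad\text{so that}\qquad\E(S_l-S_k)=-v_l+o(1).
\]
Let $c_1$ be one fifth of the smallest gap in $\cA-\cA$. Call an entry of $S_l$ \emph{deviant} if it differs from its mean by at least $c_1$. An entry of $\hat w_l$ is rounded correctly unless it is deviant in $S_l$ or in $S_k$. So it suffices to show that each $S_l$ has fewer than $D$ deviant entries, where $D=1$ in the last round and $D=\lceil\tau d/4\rceil$ otherwise.

Fix $a\in\{0,\pm1\}^d$ with $D$ non-zero entries. Put $\zeta=a\cdot x/\sqrt D$ and $\Xi=\zeta(Y_l-\hat Y_l)$. Given $Y_l=1$, or given $\hat Y_l=1$, the entries of $x$ have means $O(\mu/\sqrt d)$, by Lemma~\ref{lem:cells}. So $\zeta$ has conditional mean $O(\mu\sqrt{D/d})=O(\sigma)$, and it has Gaussian tails by (T3). By Cauchy--Schwarz and Lemma~\ref{lem:cells}(c),
\[
\E\big[\Xi^2e^{|\Xi|}\big]\le\pr(Y_l\ne\hat Y_l)^{1/2}\,\E\big[\zeta^4e^{2|\zeta|}(Y_l+\hat Y_l)\big]^{1/2}\le C\sqrt\sigma/k .
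\]
Hence $\log\E e^{\lambda(\Xi-\E\Xi)}\le C\lambda^2\sqrt\sigma/k$ for $\lambda\in[0,1]$.

The event $a\cdot(S_l-\E S_l)\ge c_1D$ implies $\sum_\nu(\Xi_\nu-\E\Xi)\ge n't/k$, with $t=c_1\mu\sqrt{D/d}=O(\sigma)$. Chernoff's bound with $\lambda=t/(2C\sqrt\sigma)\le1$ shows that its probability is at most
\[
\exp\Big(-\frac{c\,n't^2}{k\sqrt\sigma}\Big)\le\exp\big(-cD\sigma^{-1/4}\big).
\]
If $S_l$ has $D$ deviant entries, this event occurs for some $a$. Before the last round there are at most $(C/\tau)^D$ choices of $a$, and $\sigma^{-1/4}\gg\log(C/\tau)$. The failure probability is then at most $ke^{-D}$, with $D\ge d^{2/3}/4$. In the last round $\sigma^{-1/4}=d^{1/24-o(1)}$, and there are only $2kd$ pairs $(a,l)$.
\end{proof}

The hypothesis of the lemma holds in the first round by \eqref{eq:target}, and there are $O(\log d)$ rounds. This completes the proofs of Theorems~\ref{thm:general} and \ref{thm:binary}.

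\section{Proof of Theorem \ref{thm:fixed}}\label{app:SE}

\subsection{The information-theoretic threshold}

Suppose that for infinitely many $k$, the error at $b=b_{\rm IT}+\epsilon$ does not tend to zero as $d\to\infty$. For each such $k$ choose $d\ge k$ at which the error exceeds $1/d$. This sequence satisfies (A2) and contradicts Theorem~\ref{thm:binary}(ii). Suppose next that for infinitely many $k$, the error at $b=b_{\rm IT}-\epsilon$ does tend to zero. Choosing $d\ge k$ with error below $1/2$ contradicts Theorem~\ref{thm:binary}(i). Since $\eB$ is non-increasing in $n$, the formula for $\alpha_{\rm IT}(k)$ follows.

\subsection{Prior and channel terms}

\begin{lemma}\label{lem:prior}
For all $s\ge0$ and $k\geq2$,
\[
\sqrt{\mmse(s)}\le\sqrt{\mathsf m(s)}\le\sqrt{\mmse(s)}+s/\sqrt{k-1},\qquad\mathsf m(s)\le Ce^{-s/4}.
\]
\end{lemma}

\begin{proof}
Revealing all of $\sqrt s\,w+g$ gives the lower bound. For the first upper bound, add independent noise along $\one$ to the observation. This produces $\sqrt s(w-\bar w\one)+g$, where $\bar w$ is the average entry of $w$ and $\E\bar w^2=1/k$. Applying $\tanh(\sqrt s\,\cdot)$ gives entries within $s|\bar w|$ of the optimal estimates for the scalar channel. For the second upper bound, estimate each difference $w_l-w_k$ by rounding to $\{0,\pm2\}$. This fails with probability at most $2Q(\sqrt{s/2})$, and $Pw=P(w-w_k\one)$.
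\end{proof}

\begin{lemma}\label{lem:channel}
Let $v=O(1/L)$ be the variance of the maximum of $k$ independent standard Gaussians.
\begin{enumerate}
\item[(a)] $\mathsf J(m)\ge\mu^2+(1-m)(1-v)^2/(m+v)$ for all $m\in(0,1]$.
\item[(b)] $\mathsf J(m)\ge c\mu^2/\sqrt{mL}$ if $mL\le c$.
\item[(c)] $\mathsf J(m)\le\mu^2+(1+o(1))/m$, uniformly over any range of $m$ on which $mL\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=(1-m)z+\sqrt{m(1-m)}\,g'$, with $g'$ independent of $z$. Then $\Gamma=z_y-\omega_y$ equals $mz_y-\sqrt{m(1-m)}\,g_y'$. Hence
\begin{gather*}
\E\Gamma=m\mu,\qquad\E\Gamma^2=m^2(\mu^2+v)+m(1-m),\\
\Cov(\Gamma,\omega_y)=-m(1-m)(1-v),\qquad\Var\omega_y\le(1-m)(m+v).
\end{gather*}

(a) We have $m^2\mathsf J\ge\E\big(\E[\Gamma\mid y,\omega]\big)^2$. This is at least the second moment of the best affine predictor of $\Gamma$ from $\omega_y$, which gives the claim.

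(b) Let $\hat y=\argmax_l\omega_l$, and let $e_l$ be the standard basis. Since $z-\omega$ is independent of $\hat y$, we have $\E[(z-\omega)\cdot(e_y-e_{\hat y})]=m\mu$. Cauchy--Schwarz gives $\mathsf J\ge\mu^2/(2\pr(y\ne\hat y))$. Apply Lemma~\ref{lem:cells}(c) with $\tau=m$.

(c) Given $(\omega,y,z_y)$, each other $z_i$ is $\cN(\omega_i,m)$ conditioned to lie below $z_y$. Its mean is $\omega_i-\sqrt m\,\Lambda(x_i)$, where $\Lambda=\varphi/\Phi$ and $x_i=(z_y-\omega_i)/\sqrt m$. By Jensen's inequality,
\[
\mathsf J(m)\le\mu^2+v+\frac1m+\frac1m\,\E\sum_{i\ne y}\Lambda(x_i)^2 .
\]
Now $\Phi\Lambda^2=\varphi\Lambda$, and $\varphi(x_i)/\sqrt m$ is the density of $z_i$ at $z_y$ given $\omega_i$. By Bayes' rule,
\[
\E\sum_{i\ne y}\Lambda(x_i)^2=\sqrt m\int k(k-1)\varphi(t)^2\Phi(t)^{k-2}\;\E\Lambda\big(\sqrt m\,t+\sqrt{1-m}\,g\big)\dd t .
\]
Integration by parts shows that $k(k-1)\varphi^2\Phi^{k-2}$ has integral $\mu$. We have $\Lambda(x)\le1+|x|$ everywhere, and $\Lambda(x)\le2\varphi(x)$ for $x\ge0$. The range $t\le\mu/2$ contributes $o(1)$, because there $\Phi(t)^{k-2}\le e^{-\sqrt k}$ for large $k$. The range $t>\mu/2$ contributes at most $C\mu\sqrt m\,e^{-cm\mu^2}=o(1)$.
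\end{proof}

\subsection{The threshold of the recursion}

Let $b=b_{\rm AMP}\pm\epsilon$ and put $a=\alpha/k=b/L$. By (T1), $a\mu^2=2b-o(1)$. By Lemma~\ref{lem:prior} and \eqref{eq:Hbinary}, $\mathsf m(s)\sim\pi p(s)$ uniformly for $s\in[b,4b]$. By \eqref{eq:betavalues},
\begin{equation}\label{eq:level}
\pi p(2b)=\pi\beta a\sim e^{1\mp\epsilon}\,a/2 .
\end{equation}

\paragraph{Below the threshold ---} Let $b=b_{\rm AMP}-\epsilon$. If $m_t\ge a/2$, Lemma~\ref{lem:channel}(c) gives $s_t\le2b+2+o(1)$. Since $\mathsf m$ is non-increasing, \eqref{eq:level} gives $m_{t+1}\ge(e^\epsilon-o(1))\,a/2\ge a/2$ for large $k$. So $m_t$ never falls below $a/2$. The same bound on $s_t$, and hence the same conclusion, holds for every smaller $\alpha$.

\paragraph{Above the threshold ---} Let $b=b_{\rm AMP}+\epsilon$. Lemma~\ref{lem:channel}(a) gives $s_t\ge2b-o(1)$, so $m_t=O(a)$ for all $t\ge1$. Choose $C_1\ge1$ with $v\le C_1/L$, and put $\lambda=a/(m_t+C_1/L)\le b$. For $t\ge1$ the same lemma gives $s_t\ge2b-o(1)+(1-o(1))\lambda$. By \eqref{eq:level} and $e^{-x}\le1/(ex)$, for large $k$,
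\begin{equation}\label{eq:contraction}
m_{t+1}\le(1+o(1))\,\frac a2\,e^{1-\epsilon}\,e^{-(1-o(1))\lambda/2}\le e^{-\epsilon/2}\big(m_t+C_1/L\big).
\end{equation}
After finitely many iterations, therefore, $m_t\le C_\epsilon/L$. Then $\lambda\ge c_\epsilon b$, and the first inequality in \eqref{eq:contraction} gives $m_{t+1}\le L^{-1-\delta}$ for some $\delta=\delta(\epsilon)>0$.

Finally, if $m_t\le L^{-1-\delta}$, Lemma~\ref{lem:channel}(b) gives $s_t\ge(m_tL)^{-1/2}\ge m_t^{-\delta/(2+2\delta)}$. By Lemma~\ref{lem:prior}, $m_{t+1}\le Ce^{-s_t/4}\le m_t/2$ for large $k$. Hence $m_t\to0$.

This proves the formula for $\alpha_{\rm AMP}(k)$. The remaining claims follow from $b_{\rm AMP}-b_{\rm IT}=\log\log\log L-1$ and $b_{\rm IT}\sim\log L$. \qed

\end{document}
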